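# Mind the Noise: How Minibatches Set the Modality Gap in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. observed that the modality gap of CLIP grows back during training after it has been removed at initialization. We ask what can restore a gap, and to what size. We study the CLIP loss with linear heads on features that lie in a cone, trained on data with mismatched pairs. In our model every angle between the two modalities occurs at a global minimizer, and gradient flow conserves this angle. Minibatch SGD does not. We prove that when the feature cone is narrow, SGD with a small step size opens an arbitrarily small gap to an explicit size that does not depend on the initial gap. In the limit of many concepts and a very narrow feature cone, the squared gap tends to $2(1-\sigma-\kappa)_+$. Here $\sigma$ is proportional to the temperature, and $\kappa=\varepsilon+(1-2\varepsilon)/n$ for mismatch rate $\varepsilon$ and batch size $n$. With a wider feature cone, the same noise closes the gap or turns the modalities back to back.

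## 1 Introduction

Two-encoder models such as CLIP [2] place images and texts in separate regions of their common embedding space. Liang et al. [1] named this the *modality gap*. They traced it to the *cone effect*, by which a random encoder maps all inputs into a narrow cone, and argued that mismatched pairs lead the contrastive loss to preserve the initial gap.

One of their experiments goes beyond preservation. They rotated the text embeddings onto the image embeddings before training, and the gap grew from $0.04$ to $0.75$ [1, Sec. 4.4]. The natural reading is that the loss prefers a gap. But mismatched pairs have a second effect: they keep minibatch gradients from vanishing, even at a global minimizer. This raises our question. *If the loss is indifferent to the gap, does the noise from mismatched pairs choose one?*

Our answer has three parts. **(1)** At low temperature, mismatched data make the angle between the two cones a flat direction of the loss. **(2)** Minibatch noise produces a deterministic drift in this direction. **(3)** The cone effect decides where the drift ends. It therefore matters throughout training, and not only at initialization.

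This paper makes the **following contributions**:

1. We compute the long-run gap of SGD in a model with normalized embeddings, the symmetric loss and in-batch negatives (Theorem 2). To our knowledge, this is the first proof that minibatch noise creates a modality gap and fixes its size. Gradient flow in the same model leaves the angle unchanged (Theorem 1).
2. We find three phases: an open gap, a closed gap, and a bistable phase that contains the back-to-back position of [1].
3. We extend the open phase to structured mismatch, for any fixed number of concepts and any batch size (Theorem 3).

## 2 Mismatched Data Make the Gap a Flat Direction

### 2.1 The model

**Data.** There are $N$ concepts, each with one image and one text. A training pair consists of a uniformly random image $i$ and a text $j$. With probability $1-\varepsilon$ we have $j=i$. Otherwise $j$ is drawn uniformly and independently. The law of a pair is thus $P_{ij}=(1-\varepsilon)\delta_{ij}/N+\varepsilon/N^2$. We take $P$ rational throughout, so that a batch is a uniform draw from a finite list, as in [3].

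**Encoders.** Each encoder produces frozen unit features $f_1,\dots,f_N\in\mathbb R^N$ with Gram matrix
$$K=\rho\,\mathbf 1\mathbf 1^T+(1-\rho)I,\qquad 0<\rho<1.$$
The cosine $\rho$ measures the cone effect. For a random ResNet, [1] reports $0.99$. Only $K$ matters, so we use the same vectors for both modalities. The trained weights are two heads $w=(A,B)$ with $A,B\in\mathbb R^{d\times N}$ and $d\ge 2N$. The embeddings and similarities are
$$x_i=\frac{Af_i}{\|Af_i\|},\qquad y_j=\frac{Bf_j}{\|Bf_j\|},\qquad s_{ij}=x_i\cdot y_j .$$
With centers $\bar x$ and $\bar y$, the gap is $\Delta=\|\bar x-\bar y\|$. The cosine between the cone axes is $\gamma=\cos(\bar x,\bar y)$.

**Training.** Each step draws $n\ge2$ independent pairs $(i_a,j_a)$ and sets $w\leftarrow w-\eta\nabla\ell(w)$, where
$$\ell=-\frac1{2n}\sum_{a=1}^n\left[\log\frac{e^{s_{i_aj_a}/\tau}}{\sum_b e^{s_{i_aj_b}/\tau}}+\log\frac{e^{s_{i_aj_a}/\tau}}{\sum_b e^{s_{i_bj_a}/\tau}}\right].$$
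The temperature $\tau$ is fixed, and $L=\mathbb E\,\ell$. We assume that the rescaled temperature
$$\sigma:=\tau\log\big(1+N(1-\varepsilon)/\varepsilon\big)$$
is less than $1$. The global minimizers of $L$ are then the weights with $s_{ij}=c+\sigma\delta_{ij}$ for some $c$ (Lemma 4). The loss does not determine $c$.

**Initialization.** Let $e$ be the unit vector along $\sum_i f_i$, and let $Q=I-ee^T$. We start from
$$A^TA=B^TB=I,\qquad A^TB=\gamma_0\,ee^T+\gamma_0'\,Q,\qquad \gamma_0\in(-1,1),\quad\gamma_0'\in[0,1).\tag{1}$$
Here $\gamma_0$ is the initial value of $\gamma$, and $\gamma_0'$ measures how well the pairs are aligned inside the cones. The case $\gamma_0=\gamma_0'=0$ is the large-$d$ limit of independent heads with $\mathcal N(0,1/d)$ entries. Taking $\gamma_0$ near $1$ models the rotated initialization of [1].

### 2.2 Gradient flow preserves the angle

**Theorem 1 (Conservation of the angle).** *From every initialization (1), the gradient flow of $L$ converges to a global minimizer, and $\gamma=\gamma_0$ at all times.*

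Without noise, a small gap therefore stays small, and it costs nothing in loss.

## 3 Minibatch Noise Selects the Gap

We write $\gamma(t)$ and $\Delta(t)$ for the limits in probability, as $\eta\to0$, of $\gamma$ and $\Delta$ after $\lfloor t\tau^2/\eta^2\rfloor$ steps of SGD. That these limits exist for every $t>0$ is part of each theorem below.

**Uniformly mismatched pairs.** Define
$$\kappa=\varepsilon+\frac{1-2\varepsilon}{n}\in(0,1),\qquad \mu=(1-\sigma)\Big(1-\frac{1-\rho}{\rho\,\sigma}\Big).$$

**Theorem 2 (The gap selected by SGD).** *Fix $n\ge2$ and $\varepsilon,\rho,\sigma\in(0,1)$. There are constants $N_0$ and $C_0$, depending only on these four numbers, such that the following holds for all $N\ge N_0$, all $d\ge2N$ and every initialization (1). The limiting weights minimize $L$ at every $t>0$, and:*

*(a) If $\mu>\kappa$, then for all large $t$,*
$$\Big|\gamma(t)-\frac\kappa\mu\Big|\le\frac{C_0}{\sqrt N},\qquad \Big|\Delta(t)^2-2(1-\sigma)\Big(1-\frac\kappa\mu\Big)\Big|\le\frac{C_0}{\sqrt N}.$$

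*(b) If $|\mu|<\kappa$, then $\Delta(t)\to0$.*

*(c) If $\mu<-\kappa$, then for given $N$ and $\gamma_0'$, we have $\gamma(t)\to1$ when $\gamma_0$ is close enough to $1$, and $\gamma(t)\to-1$ when $\gamma_0$ is close enough to $-1$.*

In case (a), the random and the rotated initializations end at the same gap, up to the stated error. All three cases come from one approximate equation,
$$\dot\gamma\ \propto\ (1-\gamma^2)(\kappa-\mu\gamma).$$

The sign of $\mu$ reflects a competition. A noisy update has one part that moves each embedding separately, and one part that the feature cone shares among all embeddings. The first part is smallest when the axes are parallel, because normalization removes radial motion. The second is smallest at an intermediate angle. To leading order SGD decreases the sum of their squared sizes, and the shared part determines the curvature when $\rho\sigma>1-\rho$.

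For each fixed $t$, the limits depend continuously on the initialization near (1). The case $\gamma_0=\gamma_0'=0$ therefore also describes independent Gaussian heads, if we let $\eta\to0$, then $d\to\infty$, then $t\to\infty$.

**Structured mismatch.** The effect needs neither uniform errors nor many concepts. Let $P$ be symmetric with positive entries, and invariant under a transitive group of permutations. Assume that $\Pi_{ij}=\log(N^2P_{ij})$ is positive definite on vectors with zero sum. Concepts on a circle that are mostly confused with their neighbors give examples. Let
$$K=(1-\beta\tau)\mathbf 1\mathbf 1^T+\beta\tau K_0,$$
where $\beta>0$ and $K_0$ is an invariant positive definite matrix with unit diagonal.

Take $f_i=K^{1/2}e_i$, where $e_i$ is the standard basis, so that $e=\mathbf 1/\sqrt N$. Put $u_i=(\tau Q\Pi Q)^{1/2}e_i$ and $b=(1-\|u_i\|^2)^{1/2}$. For small $\tau$ and any $\theta\in(0,\pi)$, the embeddings
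$$x_i=\big(u_i+b\cos\tfrac\theta2\,e,\ b\sin\tfrac\theta2\big),\qquad y_i=\big(u_i+b\cos\tfrac\theta2\,e,\ -b\sin\tfrac\theta2\big)\tag{2}$$
in $\mathbb R^{N+1}$ minimize $L$ and have $\gamma=\cos\theta$.

At a minimizer, let $R,C\in\mathbb R^N$ be the row and column sums of the gradient of $\ell$ with respect to the logit matrix $(s_{ij}/\tau)$. Their law depends only on $P$ and $n$.

**Theorem 3 (Structured mismatch).** *Fix $P$, $K_0$, $\beta$ and $n\ge2$, and set*
$$\kappa=\frac{\mathbb E\,R^T\Pi C}{\mathbb E\,R^T\Pi R},\qquad \mu=1-\beta\,\frac{\mathbb E\,R^TK_0R}{\mathbb E\,R^T\Pi R}.$$
*Then $|\kappa|<1$, so $\mu>|\kappa|$ whenever $\beta$ is small enough. If $\mu>|\kappa|$, there is a constant $C_0$ with the following property. For all small $\tau$ and every $\theta\in(0,\pi)$, SGD started from $Af_i=x_i$, $Bf_i=y_i$ as in (2) satisfies $|\gamma(t)-\kappa/\mu|\le C_0\tau$ for all large $t$.*

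For every such data distribution, a narrow enough feature cone thus drives the modalities to an angle strictly between $0$ and $\pi$. Proofs are in Appendix A.

## 4 Implications

The following are consequences of Theorem 2.

**Cone effect.** Maximizing $\mu$ over $\sigma$ shows that phase (a) occurs at some temperature exactly when
$$\sqrt{(1-\rho)/\rho}+\sqrt\kappa<1.$$
In particular, it requires $\rho>1/2$. A model with nearly orthogonal features misses this phase.

**Temperature.** As $\rho\to1$, the selected squared gap tends to $2(1-\sigma-\kappa)_+$. This decreases with temperature and then vanishes, in qualitative agreement with the fine-tuning experiment of [1]. For fixed $\rho<1$, the open phase also ends at very low temperature, since $\mu<0$ once $\sigma<(1-\rho)/\rho$.

**Mismatch, batch size and dimension.** The speed of the drift carries the factor $(n-1)\varepsilon(1-\varepsilon)/n^2$. Large batches slow the drift, but its destination $\kappa/\mu$ tends to the nontrivial value $\varepsilon/\mu$. Although mismatch drives the process, for $n>2$ more mismatch gives a *smaller* final gap. The embedding dimension does not enter.

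## 5 Related Work

**Dynamics of the modality gap.** Zhang et al. [4] and Chowers et al. [5] give conditions under which gradient descent keeps a gap that is present at initialization. Yaras et al. [6] study gradient flow and relate the formation and persistence of the gap to mismatched pairs and a learned temperature. Theorem 1 is in the spirit of these results. Theorems 2 and 3 concern a later stage, when the population gradient is zero.

Fahim et al. [7] and Mager et al. [8] confirm experimentally that training can create a gap. The analysis in [8] shows that low temperature rewards compressed similarities. In our model that effect fixes $\sigma$ and leaves the angle free.

**Explanations through the objective.** Other accounts rest on information imbalance [9], dimension collapse [10] or a cross-modal divergence in the large-batch loss [11]. Our mechanism acts among weights that all have the same loss.

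**Implicit bias of SGD.** Motion along a manifold of minimizers was analyzed in [12, 13]. We use the limit theorem of Li, Wang and Arora [3], which builds on Katzenberger [14]. The mean squared batch gradient appears as a regularizer in [15], and [16] shows that noise selects a point on each orbit of certain symmetries.

For label noise, the noise covariance is proportional to the Hessian, and the drift is a gradient flow [3]. This proportionality is not available for CLIP, because the $2n$ terms of a batch are correlated. Their correlation produces $\kappa$, along with a correction to the gradient flow that we have to bound.

## 6 Discussion

We have shown that a modality gap of definite size can arise when neither the initialization nor the loss calls for it. A cone in the features and the noise from mismatched pairs are enough.

The theorems concern linear heads on frozen features, homogeneous data, a fixed temperature and plain SGD, with $\eta\to0$ taken first. Asymmetric perturbations of the initialization are controlled on every finite horizon, but we have not proved stability against them for infinite time. We report no experiments. The two runs in [1, Sec. 4.4] ended at different gaps, $0.75$ and $1.30$, so our model accounts for the reopening but not for those values. Repeating that experiment with full-batch gradients would test how much of the reopening is due to noise.

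## References

[1] W. Liang, Y. Zhang, Y. Kwon, S. Yeung, J. Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. NeurIPS, 2022.

[2] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[3] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022. arXiv:2110.06914.

[4] Y. Zhang, E. Sui, S. Yeung-Levy. Connect, collapse, corrupt: Learning cross-modal tasks with uni-modal data. ICLR, 2024.

[5] R. Chowers, O. Naparstek, U. Barzelay, Y. Weiss. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080.

[6] C. Yaras et al. Explaining and mitigating the modality gap in contrastive multimodal learning. arXiv:2412.07909.

[7] A. Fahim et al. It's not a modality gap: Characterizing and addressing the contrastive gap. arXiv:2405.18570.

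[8] F. Mager, H. Nassar, L. K. Hansen. On the modality gap and the contrastive loss in multi-modal representation learning. arXiv:2607.10698.

[9] S. Schrodi et al. Two effects, one trigger: On the modality gap, object bias, and information imbalance in contrastive vision-language models. ICLR, 2025.

[10] L. Yi et al. Decipher the modality gap in multimodal contrastive learning: From convergent representations to pairwise alignment. arXiv:2510.03268.

[11] Y. Cai, Z. Zhang, Y. Liu, J. Q. Shi. The geometric mechanics of contrastive representation learning. arXiv:2601.19597.

[12] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[13] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[14] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability, 1991.

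[15] S. L. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[16] L. Ziyin et al. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

[17] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748.

## A Proofs

We begin with two lemmas that apply to both data models. Let $\Pi_{ij}=\log(N^2P_{ij})$, and let $\mathcal Z$ be the space of $N\times N$ matrices with zero total sum. For $g\in\mathcal Z$, write $R,C,D\in\mathbb R^N$ for its row sums, column sums and diagonal. Primes denote the same quantities for $g'$.

Define $Tg=\sum_{ij}g_{ij}\nabla s_{ij}$ on $\mathcal Z$. Inside expectations, $g$ is the gradient of $\ell$ with respect to the logits, so that $\nabla\ell=Tg/\tau$. The description of the minimizers in the first lemma is standard [17].

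**Lemma 4.** *As a function of the logits, $L$ is convex, and its minimizers are the matrices $\Pi+\text{const}$. At a minimizer, let $h$ be the gradient of one of the $2n$ cross-entropy terms of $\ell$, chosen uniformly. Then the Hessian of $L$ is $H=\mathbb E\,h\otimes h$, which is positive definite on $\mathcal Z$, and $S:=\mathbb E\,g\otimes g\preceq H$.*

*Proof of Lemma 4.* Each term is convex. Condition on the image $i_a$ and on the texts of the batch, listed in random order. By Bayes' rule, a listed text $j$ is the partner of $i_a$ with probability proportional to $e^{\Pi_{i_aj}}$. At the logits $\Pi$, the softmax is therefore the true conditional law. So the gradient of this term has conditional mean zero, and its conditional covariance is its Hessian. The same holds for the text-to-image terms.

A null vector of $H$ is constant along every row and every column, hence constant. Convexity now gives all the minimizers. Finally, $g=\mathbb E[h\mid\text{batch}]$, so $S\preceq H$ by Jensen's inequality. ∎

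**The limit theorem.** We use the following case of [3, Theorem 4.6 and the remark after it].

*Let $L$ be the average of finitely many smooth batch losses. Let $\Gamma$ be a smooth manifold of minimizers on which $\operatorname{rank}\nabla^2L=\operatorname{codim}\Gamma$. Suppose that on $\Gamma$ the batch gradients are normal to $\Gamma$, with covariance $\Sigma$. Let $V$ solve $\nabla^2L\,V+V\,\nabla^2L=\Sigma$ on the normal space, and define a flow on $\Gamma$ by*
$$\langle\dot w,\xi\rangle=-\tfrac12\operatorname{tr}\big(V\,\partial_\xi\nabla^2L\big)\quad\text{for all tangent vectors }\xi.\tag{3}$$
*Suppose gradient flow from $w_0$ converges to $\Phi(w_0)\in\Gamma$, and the solution of (3) from $\Phi(w_0)$ exists on $[0,t]$. Then the SGD iterate at step $\lfloor t/\eta^2\rfloor$ converges in probability to $w(t)$ as $\eta\to0$.*

The map $\Phi$ is continuous on the open basin of $\Gamma$, which gives the continuity used after Theorem 2. The statement is local, so it is unaffected by the singularities of the normalization, which our trajectories avoid.

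We let $\Gamma$ be the set of weights at which $s/\tau-\Pi$ is constant and $T$ is injective. By the submersion theorem it is a manifold with normal space $T\mathcal Z$. On it,
$$\nabla^2L=\tau^{-2}THT^*,\qquad \Sigma=\tau^{-2}TST^*,$$
so the hypotheses hold. From now on we multiply (3) by $\tau^2$, to match the time unit of Section 3.

When all norms $\|Af_i\|$ and $\|Bf_j\|$ equal $r$, we have
$$Tg=\frac1r\Big(\sum_ip_if_i^T,\ \sum_jq_jf_j^T\Big),\quad p_i=\sum_jg_{ij}(y_j-s_{ij}x_i),\quad q_j=\sum_ig_{ij}(x_i-s_{ij}y_j).\tag{4}$$
The $f_i$ are linearly independent. Hence $T$ is injective if the $y_j$ are linearly independent and their span contains no $x_i$.

**Lemma 5.** *Let $w\in\Gamma$ have all these norms equal to $r$. Let $\xi=(EA,EB)$ be tangent to $\Gamma$, where $E$ is symmetric and all $x_i^TEx_i$ and $y_j^TEy_j$ have a common value $e_0$. Write $\partial_\xi c$ for the common value of the $\partial_\xi s_{ij}$. Then*
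$$\langle\dot w,\xi\rangle=-\tfrac14\,\partial_\xi F+\frac{\omega}{r^2}\,\partial_\xi c,\qquad F=\mathbb E\|Tg\|^2,\qquad \omega=\operatorname{tr}(\mathcal B\Omega),$$
*where*
$$\langle g,\mathcal Bg'\rangle=\sum_{i,k}K_{ik}\big[(p_i\cdot x_k)R'_k+(q_i\cdot y_k)C'_k\big].$$
*The operator $\Omega$ is antisymmetric and does not depend on $\xi$. It satisfies $\|H^{-1/2}\Omega H^{-1/2}\|\le M/2$, where $M$ is the number of distinct eigenvalues of $H^{1/2}T^*TH^{1/2}$.*

*Proof of Lemma 5.* Put $G=T^*T$ and $V=TUT^*$. The equation for $V$ becomes $HGU+UGH=S$. So $HGU=S/2+\Omega$ with $\Omega$ antisymmetric. Since $H$ and $S$ are constant on $\Gamma$, (3) gives
$$\langle\dot w,\xi\rangle=-\operatorname{tr}\big(T^*(\partial_\xi T)HGU\big)=-\tfrac14\partial_\xi F-\operatorname{tr}\big(T^*(\partial_\xi T)\Omega\big).$$
Along $\xi$ we have $\partial r=e_0r$, $\partial x_i=(E-e_0)x_i$ and $\partial y_j=(E-e_0)y_j$. Differentiating (4) yields
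$$(\partial_\xi T)g'=(E-2e_0)Tg'-\frac{\partial_\xi c}{r}\Big(\sum_kR'_kx_kf_k^T,\ \sum_kC'_ky_kf_k^T\Big).$$
Thus $T^*\partial_\xi T$ is a symmetric operator minus $(\partial_\xi c/r^2)\mathcal B$. The symmetric operator has zero trace against $\Omega$, which proves the formula.

Let $\lambda_k$ and $\mathsf P_k$, $k\le M$, be the eigenvalues and spectral projections of $H^{1/2}GH^{1/2}$. Solving for $U$ gives
$$H^{-1/2}\Omega H^{-1/2}=\sum_{k,l}\frac{\lambda_k-\lambda_l}{2(\lambda_k+\lambda_l)}\,\mathsf P_kH^{-1/2}SH^{-1/2}\mathsf P_l .$$
By Lemma 4, each of these $M\times M$ blocks has norm at most $1/2$. The sum therefore has norm at most $M/2$. ∎

**Proof of Theorem 1.**

[Step 1] We reduce to four coordinates. Training commutes with rotations of $\mathbb R^d$ and stays in the span of the initial columns of $A$ and $B$. So we may take $d=2N$ and $f_i=K^{1/2}e_i$. Let $\mathcal V$ be the space of weights
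$$A=\begin{pmatrix}A_+\\A_-\end{pmatrix},\quad B=\begin{pmatrix}A_+\\-A_-\end{pmatrix},\quad A_+=\alpha_1ee^T+\frac{\alpha_3Q}{\sqrt{N-1}},\quad A_-=\alpha_2ee^T+\frac{\alpha_4Q}{\sqrt{N-1}}.$$
This is the common fixed space of two kinds of maps. One conjugates every block by the same permutation matrix. The other exchanges $A$ and $B$ and negates their lower blocks. These maps are orthogonal and preserve the law of $\ell$. Hence both gradient flow and (3) preserve $\mathcal V$.

Up to rotation, (1) is a point of $\mathcal V$ with all $\alpha_k>0$. On this orthant the $2N$ embeddings are linearly independent, so $T$ is injective. Write
$$(\alpha_1,\alpha_2)=\alpha\cos\phi\,(\cos\tfrac\theta2,\sin\tfrac\theta2),\qquad(\alpha_3,\alpha_4)=\alpha\sin\phi\,(\cos\tfrac\psi2,\sin\tfrac\psi2).$$
The Euclidean metric becomes
$$2\,d\alpha^2+2\alpha^2d\phi^2+\tfrac12\alpha^2\cos^2\!\phi\,d\theta^2+\tfrac12\alpha^2\sin^2\!\phi\,d\psi^2.\tag{5}$$
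Put $\nu=1-1/N$ and $\bar\rho=e^TKe/N$. The common norm $r$ and the spread $v$ are given by
$$r^2=\alpha^2\Big(\bar\rho\cos^2\phi+\frac{1-\rho}N\sin^2\phi\Big),\qquad v=\frac{(1-\rho)\alpha^2\sin^2\phi}{(N-1)r^2}.$$
The map $\phi\mapsto v$ is a diffeomorphism from $(0,\pi/2)$ onto $(0,1/\nu)$. Direct computation gives $\gamma=\cos\theta$ and
$$x_i\cdot x_k=y_i\cdot y_k=1-v+v\delta_{ik},\qquad s_{ij}=(1-\nu v)\gamma+v\cos\psi\,(\delta_{ij}-\tfrac1N),$$
$$\Delta^2=2(1-\nu v)(1-\gamma).\tag{6}$$

[Step 2] On $\mathcal V$, the loss is a convex function of $\hat\sigma=v\cos\psi$ alone, with unique minimizer $\sigma$. By (5), gradient flow conserves $\alpha$ and $\theta$, and the motion of $(\phi,\psi)$ does not depend on $\theta$.

The function $\hat\sigma$ is a ratio of diagonal quadratic forms in the $\alpha_k$. Its critical values are $0$ and $\pm1/\nu$, and each critical point has a zero coordinate. The initial point is therefore not critical, and there $\hat\sigma=(1-\rho)\gamma_0'\in[0,1)$.

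If $\hat\sigma\ne\sigma$, gradient flow is a time change of the flow of $\pm\nabla\hat\sigma$ on a compact sphere. No critical value lies in $(0,1)$, so the latter flow reaches the level $\sigma$ in finite time. The coordinate hyperplanes are invariant, so all $\alpha_k$ are still positive at that point. It therefore lies in $\Gamma$, and gradient flow converges to it. ∎

**Proof of Theorem 2.** On the positive part of $\Gamma\cap\mathcal V$ we have $\cos\psi=\sigma/v$. So $(\alpha,v,\gamma)$ are orthogonal coordinates there, with $\sigma<v<1/\nu$ and
$$s_{ij}=c+\sigma\delta_{ij},\qquad c=(1-\nu v)\gamma-\sigma/N.$$
Constants in $O(\cdot)$ depend only on $n,\varepsilon,\rho,\sigma$.

[Step 1] We compute the moments of the noise. Let $\chi_a$ indicate that the text of pair $a$ was drawn independently, and let $k=\sum_a\chi_a\sim\mathrm{Bin}(n,\varepsilon)$. With probability $1-O(1/N)$, all $n+k$ uniform draws in the batch are distinct.

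On this event, the two terms of a matched pair have gradients of size $O(1/N)$. The two terms of a mismatched pair have a uniform softmax, and their gradients have zero diagonal. Therefore
$$g_{i_aj_b}=\frac1{2n}\Big(\frac{\chi_a+\chi_b}n-2\chi_a\delta_{ab}\Big)+O(1/N),$$
and both $R_{i_a}$ and $C_{j_a}$ equal $(k/n-\chi_a)/(2n)+O(1/N)$. Only matched pairs contribute to $R\cdot C$. Up to $O(1/N)$,
$$\|R\|^2=\|C\|^2=\frac{k(n-k)}{4n^3},\qquad R\cdot C=\frac{k^2(n-k)}{4n^4},\qquad\|g\|^2\ge\frac{k(n-1)^2}{n^4}\ge2\|R\|^2.$$
Off this event, $g$ and $h$ have $\ell^1$-norm at most $2$. The binomial moments are $\mathbb E\,k(n-k)=n(n-1)\varepsilon(1-\varepsilon)$ and $\mathbb E\,k^2(n-k)=n\kappa\,\mathbb E\,k(n-k)$.

Set $m=(n-1)\varepsilon(1-\varepsilon)/(4n^2)$. For some $\zeta=\zeta(n,\varepsilon)\ge2$ we obtain, up to $O(1/N)$,
$$\mathbb E\|R\|^2=\mathbb E\|C\|^2=m,\qquad\mathbb E\,R\cdot C=\kappa m,\qquad\mathbb E\|g\|^2=\zeta m .$$
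The diagonals of $g$ and $h$ have expected $\ell^1$-norm $O(1/N)$.

[Step 2] We compute $F$. By (4) and the symmetry between the modalities, $F=2W/r^2$, where $W=\mathbb E\sum_{i,l}K_{il}\,p_i\cdot p_l$. With $\lambda=cR+\sigma D$ we have $p_i=\sum_jg_{ij}y_j-\lambda_ix_i$ and $p_i\perp x_i$. Using (6) and $\sum_jC_j=0$,
$$\sum_i\|p_i\|^2=v\|g\|^2+(1-v)\|R\|^2-\|\lambda\|^2,$$
$$\Big\|\sum_ip_i\Big\|^2=v\|C\|^2+v\|\lambda\|^2+(1-v)\Big(\sum_i\lambda_i\Big)^2-2\sigma\,C\cdot\lambda .$$
So $W$ is a polynomial in $(v,c)$. Its coefficients are within $O(1/N)$ of those of $mW_0$, where
$$W_0=(1-\rho)(\zeta v+1-v-c^2)+\rho\,(v+vc^2-2\sigma\kappa c).\tag{7}$$

[Step 3] We bound $\omega$. Since $p_i\perp x_i$ and $q_i\perp y_i$, every $K_{ik}$ in the definition of $\mathcal B$ may be replaced by $\rho$. This gives
$$\langle g,\mathcal Bg'\rangle=\rho\big[\sigma(C\cdot R'+R\cdot C')-vc\,(R\cdot R'+C\cdot C')-v\sigma\,D\cdot(R'+C')\big].$$
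The first two terms are symmetric, so only the last contributes to $\omega$.

The operator $H^{1/2}T^*TH^{1/2}$ commutes with simultaneous permutations of rows and columns. Such operators form a space of dimension at most $15$, the number of equality patterns of four indices. The spectral projections are linearly independent elements of that space, so $M\le15$. Lemma 5 and the Cauchy–Schwarz inequality now give
$$|\omega|\le\tfrac{15}2\,v\,\big(\mathbb E\|D(h)\|^2\big)^{1/2}\big(\mathbb E\|R(h)+C(h)\|^2\big)^{1/2}=O(N^{-1/2}).$$

[Step 4] We derive the equations of motion. Every tangent vector of $\Gamma\cap\mathcal V$ has the form required in Lemma 5, with $E=\operatorname{diag}\big((\partial A_+)A_+^{-1},(\partial A_-)A_-^{-1}\big)$. Put
$$\Lambda(v):=\frac{\alpha^2}{r^2}=\frac{1-\nu v}{\bar\rho}+\frac{(N-1)v}{1-\rho},$$
so that $F=2\Lambda W/\alpha^2$. By (5),
$$\|\partial_\gamma\|^2=\frac{r^2(1-\nu v)}{2\bar\rho(1-\gamma^2)},\qquad\|\partial_v\|^2=\alpha^2\Big(2\phi'(v)^2+\frac{\sigma^2\sin^2\phi}{2v^2(v^2-\sigma^2)}\Big).$$
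Applying Lemma 5 to $\partial_\alpha$, $\partial_\gamma$ and $\partial_v$ gives
$$\frac{d}{dt}\alpha^4=2\Lambda W,\qquad\dot\gamma=-\frac{\bar\rho}{r^4}(1-\gamma^2)(\partial_cW-2\omega),\qquad\dot v=-\frac{Y}{2r^2\|\partial_v\|^2},\tag{8}$$
where $Y=(\Lambda'/\Lambda)W+\partial_vW-\nu\gamma(\partial_cW-2\omega)$. Here $\partial_vW$ and $\partial_cW$ are the partial derivatives of the polynomial $W(v,c)$.

[Step 5] We show that $v$ decreases to $\sigma$. We have $\Lambda'/\Lambda=1/v+O(1/N)$. So, up to $O(N^{-1/2})$, $Y/m$ equals $W_0/v+\partial_vW_0-\gamma\,\partial_cW_0$ at a point with $v\in[\sigma,1]$ and $c=(1-v)\gamma$. By (7), this expression is
$$(1-\rho)\Big[2\zeta-1+\frac{1-v-c^2}v+2\gamma c\Big]+2\rho\Big[1+\gamma^2(1-v)(1-2v)+\frac\sigma v\kappa\gamma(2v-1)\Big].$$
The first bracket is at least $3$. With $z=|2v-1|\le1$, the second is at least
$$1-\tfrac12z(1-z)-\kappa z\ \ge\ \tfrac12(1-z)+(1-\kappa)z\ \ge\ \min(\tfrac12,1-\kappa).$$
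For $N\ge N_0$, the quantity $Y$ therefore lies between two positive constants.

Now fix $N$ and change time to $\tilde t=\int\alpha^{-4}dt$. In this time, $dv/d\tilde t$ equals $-Y$ times a positive continuous function of $v$. Near $\sigma$, that function is at most a constant times $v-\sigma$. Moreover, $\operatorname{artanh}\gamma$ has bounded derivative, and $\alpha^4$ is nondecreasing and grows at most linearly in $t$.

On bounded intervals the solution thus stays in a compact subset of $\Gamma$. It exists for all $t$, and the limit theorem applies. Also $\tilde t\to\infty$, and hence $v\downarrow\sigma$.

[Step 6] By (7), (8) and Step 3,
$$\frac{d}{d\tilde t}\operatorname{artanh}\gamma=2m\rho\sigma\bar\rho\,\Lambda^2\Big[\kappa-\mu\gamma+O\big(N^{-1/2}+v-\sigma\big)\Big].$$
For fixed $N$, the prefactor is bounded above and below by positive constants. The error term is eventually $O(N^{-1/2})$.

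In case (a), choose $C_0$ large. Outside the interval $|\gamma-\kappa/\mu|\le C_0/\sqrt N$, the bracket then points toward the interval and is bounded away from zero. So $\gamma$ enters the interval and stays there. The estimate for $\Delta^2$ follows from (6), after enlarging $C_0$.

In case (b), the bracket is eventually bounded below by a positive constant, so $\gamma\to1$.

In case (c), once $v-\sigma$ is small, the bracket is bounded away from zero, positive near $\gamma=1$ and negative near $\gamma=-1$. This happens by a time $\tilde t$ that is bounded independently of $\gamma_0$. Until then, $\operatorname{artanh}\gamma$ changes by a bounded amount. Taking $\gamma_0$ close enough to $\pm1$ therefore gives $\gamma\to\pm1$. ∎

**Proof of Theorem 3.**

[Step 1] We show that $|\kappa|<1$. Take $i\ne j$. Transitivity and positive definiteness give $\Pi_{ii}>\Pi_{ij}$. Consider the batch whose images all equal $i$ and whose texts are $(i,j,\dots,j)$. It has $R=0$ and $C_i>0$. Since $R$ and $C$ have the same law,
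$$2\big(\mathbb E\,R^T\Pi R\pm\mathbb E\,R^T\Pi C\big)=\mathbb E\,(R\pm C)^T\Pi(R\pm C)>0 .$$

[Step 2] We reduce to one equation. In (2), the $y_j$ are linearly independent and their span contains no $x_i$. So these points lie in $\Gamma$. They are fixed by the given permutation group, and by exchanging the heads while reflecting the last coordinate. The flow preserves both symmetries.

At any point with these symmetries, all norms have a common value $r$, and $x_i=(Xe_i,z)$, $y_i=(Xe_i,-z)$ for some $X$ commuting with the group. Such an $X$ preserves $\mathbb Re$ and $e^\perp$. On $\Gamma$ it satisfies $(XQ)^TXQ=\tau Q\Pi Q$. The solution therefore keeps the form (2), up to the scale $r$ and a rotation of $e^\perp$.

The directions of scaling, of rotation and of $\theta$ are mutually orthogonal, and $\Lambda=\|A\|_F^2/r^2$ is constant. Lemma 5 applies to scaling with $E=I$. It applies to $\partial_\theta$ with $E$ equal to $0$ on $e^\perp$, to $-\frac12\tan\frac\theta2$ on $e$, and to $\frac12\cot\frac\theta2$ on the last coordinate. Here
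$$s_{ij}=c+\tau(Q\Pi Q)_{ij},\qquad c=b^2\gamma,\qquad\|\partial_\gamma\|^2=\frac{r^2b^2}{2\bar\rho(1-\gamma^2)}.$$
So the first two equations of (8) hold again, with $\alpha=\|A\|_F$ and with $\bar\rho$ and $W$ defined from the present $K$.

[Step 3] We expand in $\tau$, with constants depending on $P,K_0,\beta,n$. From (4),
$$\sum_ip_i=\sum_i(C_i-cR_i)u_i-\tau\sum_{i,j}g_{ij}(Q\Pi Q)_{ij}\,x_i,$$
and also $p_i\cdot p_k=(1-c^2)R_iR_k+O(\tau)$ and $p_i\cdot x_k=O(\tau)$. Since $u_k\cdot x_i=u_k\cdot u_i=\tau(Q\Pi Q)_{ki}$, it follows that
$$W=\tau\,\mathbb E\big[(C-cR)^T\Pi(C-cR)+\beta(1-c^2)R^TK_0R\big]+O(\tau^2),$$
$$\langle g,\mathcal Bg'\rangle=\tau\big[(C-cR)^T\Pi R'+(R-cC)^T\Pi C'\big]+O(\tau^2).$$
The errors are polynomials in $c$ of degree at most two, with coefficients $O(\tau^2)$. The leading part of $\mathcal B$ is symmetric, and $\|\Omega\|\le N^2\|H\|/2$ by Lemma 5. Hence $\omega=O(\tau^2)$, and (8) becomes
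$$\frac d{dt}\operatorname{artanh}\gamma=\frac{2\tau\bar\rho\;\mathbb E\,R^T\Pi R}{r^4}\,\big[\kappa-\mu\gamma+O(\tau)\big].$$
Since $r^4$ is nondecreasing and grows at most linearly, the solution exists for all time and $\int r^{-4}dt=\infty$. The argument for case (a) of Theorem 2 now completes the proof. ∎
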